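\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xb}{\bar{\mathcal{X}}}
\newcommand{\Xa}{\bar{\mathcal{X}}_a}
\newcommand{\Ub}{\bar{\mathcal{U}}}
\newcommand{\lmin}[1]{\lambda_{\min}\{#1\}}
\newcommand{\lmax}[1]{\lambda_{\max}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{State and Input Constrained Model Reference Adaptive Control:
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the saturated model reference adaptive controller (MRAC) of Ghosh
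and Bhasin (arXiv:2508.21584) for uncertain linear plants with bounded
unmatched disturbances. Their main theorem cannot be proved as stated,
because it is false: a controllable two-state plant satisfies all of its
hypotheses, yet no input can enforce the state constraint. We prove all of
its conclusions, for the same controller, under a corrected feasibility
condition, provided the reference state obeys its bound and the initial
error lies inside the barrier ellipsoid. The proof is one linear
differential inequality and needs no barrier lemma and no case analysis.
The corrected condition is also necessary for the controller to keep the
error in the ellipsoid, for all admissible plants and signals, for as long
as the reference obeys its bound. For open-loop unstable plants, it follows
from the original condition and one additional bound on the disturbance.
\end{abstract}

\section{Introduction}
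\label{sec:intro}

An adaptive controller for a safety-critical plant has to respect limits on
both the state and the input. The two requirements compete, and a
disturbance can make them incompatible. A guarantee of constraint
satisfaction therefore depends on a feasibility condition that relates the
three bounds.

State constraints are often enforced with a barrier Lyapunov function (BLF)
\cite{tee,lafflitto}. Set-theoretic MRAC \cite{arabi1,arabi2} combines a
barrier with parameter projection to handle matched time-varying
uncertainty when the input is unconstrained. Input constraints are
classically analyzed through the difference between the commanded and the
applied input \cite{karason}. Both constraints are treated in
\cite{gb22,csn} for disturbance-free plants, in \cite{csn} by modifying the
reference.

Ghosh and Bhasin \cite{gb} allow unmatched disturbances and leave the
reference model unchanged. Their Theorem~1 asserts that a single
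inequality, called C1, guarantees both constraints and boundedness of the
closed loop. Their argument uses a barrier lemma and two successive case
distinctions to show that a BLF decreases at all times. We show that the
assertion is false, so the theorem proved here necessarily has different
hypotheses. Our statements about \cite{gb} concern the arXiv text of August
2025. We have not seen the 2026 journal version cited in \cite{rayabagi}.

The contributions are as follows.
\begin{enumerate}
\item We give a counterexample to \cite[Theorem~1]{gb} that applies to
every controller (Proposition~\ref{prop:false}).
\item We give a short proof of the three conclusions of that theorem under
a corrected feasibility condition F, for references within their bound and
initial errors inside the barrier ellipsoid (Theorem~\ref{thm:main}).
\item We give scalar inequalities that, added to C1, imply F
(Corollary~\ref{cor:scalar}). When F fails, we construct a plant that
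drives the adaptive laws into their singularity while the reference is
still within its bound (Proposition~\ref{prop:converse}).
\end{enumerate}

Several ingredients are borrowed. The controller and the cancellation of
the parameter errors are those of \cite{gb}, and the function that we
differentiate is an exponential of the BLF used there. Using projection to
obtain a linear differential inequality, in place of a decreasing Lyapunov
function, is standard in robust adaptive control. The closest instance
known to us is in \cite{arabi1,arabi2}. Lower bounds of the form
$\dot W\geq-cW$ are those of zeroing barrier functions \cite{ames}, and
testing invariance only on the boundary goes back to Nagumo
\cite{blanchini}. Our hypotheses on the reference and the initial error
also appear in \cite{csn}.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm,
$I_p$ is the $p\times p$ identity, and $[a]_+=\max\{a,0\}$. For a matrix
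with real spectrum, $\lmin{\cdot}$ and $\lmax{\cdot}$ are its extreme
eigenvalues. Solutions are locally absolutely continuous, and relations
involving time derivatives hold almost everywhere.

\section{Problem Formulation}

The plant and the reference model are
\begin{align}
\dot x&=Ax+Bu+d, \label{plant}\\
\dot x_r&=A_rx_r+B_rr, \label{ref}
\end{align}
with $x,x_r,d\in\R^n$ and $u,r\in\R^m$. Of the four matrices, only $A$ is
unknown, and $B$ has full column rank. The signals $d$ and $r$ are
measurable, with $\|d(t)\|\leq\bar d$ and $\|r(t)\|\leq\bar r$. The matrix
$A_r$ is Hurwitz, and $P,Q$ are symmetric positive definite matrices with
\begin{align}
A_r^TP+PA_r+Q=0. \label{lyapeq}
\end{align}
The tracking error is $e=x-x_r$. Given $\Xb,\Ub>0$, the closed loop must
meet two requirements.

\noindent\textbf{State Constraint:} $\|x(t)\|<\Xb$ for all $t\geq0$.

\noindent\textbf{Input Constraint:} $\|u(t)\|\leq\Ub$ for all $t\geq0$.

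\section{Methodology}

\subsection{Saturated Controller}

The control law of \cite{gb} is
\begin{align}
v=\hat K_xx+\hat K_rr,\qquad
u=\frac{v}{\max\{1,\|v\|/\Ub\}}. \label{control}
\end{align}

\begin{assumption}\label{a:match}
There are matrices $K_x$, $K_r$ with $A+BK_x=A_r$ and $BK_r=B_r$.
\end{assumption}

\begin{assumption}\label{a:bound}
$\|K_x\|\leq\bar K_x$ and $\|K_r\|\leq\bar K_r$ for known constants
$\bar K_x,\bar K_r>0$.
\end{assumption}

\begin{assumption}\label{a:ref}
$\|x_r(t)\|\leq\Xa$ for all $t\geq0$, where $0<\Xa<\Xb$.
\end{assumption}

\begin{remark}
Assumptions \ref{a:match} and \ref{a:bound} are those of \cite{gb}. In
place of Assumption~\ref{a:ref}, that paper imposes $\|x_a\|\leq\Xa$ on an
auxiliary signal $x_a$ that equals $x_r$ whenever $\|x_r\|<\Xb$. The
continuous function $\|x_r\|$ then avoids the interval $(\Xa,\Xb)$. Hence
either Assumption~\ref{a:ref} holds or $\|x_r\|\geq\Xb$ at all times. In
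the second case, $e(0)=0$ already violates the state constraint.
\end{remark}

Put $\tilde K_x=\hat K_x-K_x$, $\tilde K_r=\hat K_r-K_r$ and
$\Delta u=u-v$. By Assumption~\ref{a:match},
\begin{align}
\dot e=A_re+B(\tilde K_xx+\tilde K_rr)+B\Delta u+d. \label{edot}
\end{align}

\subsection{BLF-based adaptation and state constraint satisfaction}
\label{sec:blf}

Let $\xi=\Xb-\Xa$, and define
\begin{align}
h(e)=\lmin{P}\xi^2-e^TPe,\quad \mathcal E=\{e:h(e)>0\}. \label{h}
\end{align}
The ellipsoid $\mathcal E$ lies in the ball $\|e\|<\xi$. The adaptive laws
of \cite{gb} are
\begin{subequations}\label{laws}
\begin{align}
\dot{\hat K}_x&=\proj_{\Omega_1}\big(-\Gamma_xB^TPe\,x^T/h(e)\big),\\
\dot{\hat K}_r&=\proj_{\Omega_2}\big(-\Gamma_rB^TPe\,r^T/h(e)\big),
\end{align}
\end{subequations}
where $\Gamma_x,\Gamma_r$ are symmetric positive definite. The estimates
start in $\Omega_1=\{\|\hat K_x\|\leq\bar K_x\}$ and
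$\Omega_2=\{\|\hat K_r\|\leq\bar K_r\}$.

We use only the usual properties of projection \cite{lw}. It keeps the
estimates in $\Omega_1$ and $\Omega_2$, it maps bounded arguments to
bounded values, and
\begin{align}
\tr\big(\tilde K_x^T\Gamma_x^{-1}\proj_{\Omega_1}(Y)\big)
\leq\tr\big(\tilde K_x^T\Gamma_x^{-1}Y\big), \label{proj}
\end{align}
with the analogous inequality for $\tilde K_r$. Like \cite{gb}, we also use
local well-posedness: from $e(0)\in\mathcal E$ there is a solution with
$e\in\mathcal E$ on a maximal interval $[0,T)$, and $T=\infty$ if $e$ stays
in a compact subset of $\mathcal E$.

\begin{remark}
For definiteness, let $\proj$ be the nearest-point map onto the tangent
cone at the current estimate, in the inner product
$\tr(Y^T\Gamma^{-1}Z)$ with $\Gamma=\Gamma_x$ or $\Gamma_r$. This map does
not increase the associated norm, and $Y-\proj(Y)$ is an outward normal,
which gives \eqref{proj}. Well-posedness follows from a classical result
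\cite[Ch.~III]{brezis}. If $C\subset\R^N$ is closed and convex with normal
cone $N_C$, and $f(t,y)$ is bounded, measurable in $t$ and uniformly
Lipschitz in $y$, then $\dot y\in f(t,y)-N_C(y)$ has a unique global
solution from each point of $C$. Since $\pm\dot y$ are both tangent to $C$,
$\dot y$ is the projection of $f$ onto the tangent cone. Apply this with
$C=\R^n\times\Omega_1\times\Omega_2$, cutting off the vector field for $e$
outside a compact subset of $\mathcal E$.
\end{remark}

Let $\eta=\lmin{Q}/(2\lmax{P}\|B\|)$. Theorem~1 of \cite{gb} asserts that
both constraints hold, that $e$ is uniformly ultimately bounded (UUB), and
that all closed-loop signals are bounded, whenever Assumptions
\ref{a:match} and \ref{a:bound} hold, $\|e(0)\|<\xi$, and
\begin{align}
\textbf{C1:}\quad
\Ub>\Xb(\bar K_x-\eta)+\eta\Xa+\bar K_r\bar r+\frac{\bar d}{\|B\|}.
\label{C1}
\end{align}

\begin{proposition}\label{prop:false}
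There are data satisfying Assumptions \ref{a:match}--\ref{a:ref} and C1,
with $(A,B)$ controllable and $e(0)=0$, for which no input enforces the
state constraint. Hence \cite[Theorem~1]{gb} is false.
\end{proposition}

\begin{proof}
Take $P=I_2$, $Q=2I_2$, and
\begin{gather*}
A=A_r=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\quad
B=B_r=\begin{bmatrix}1\\0\end{bmatrix},\\
\Xb=\bar K_x=\bar K_r=2,\quad \Xa=\bar r=1,\\
\bar d=4,\quad \Ub=10.
\end{gather*}
Then $K_x=0$, $K_r=1$, $\eta=1$, and C1 reads $10>9$. Let
$x(0)=x_r(0)=0$, $r\equiv0$ and $d\equiv[0,4]^T$. If $\|x\|<2$ on $[0,2]$,
then for any input
\[
\dot x_2=x_1-x_2+4>4-2\sqrt2>1
\]
on that interval. Thus $x_2(2)>2$, a contradiction.
\end{proof}

The failure comes from the estimate of $\Delta u$. By \eqref{control},
projection and Assumption~\ref{a:ref},
\begin{align}
\|\Delta u\|&=[\|v\|-\Ub]_+\leq\delta(\|e\|), \label{du}\\
\delta(s)&\triangleq[\bar K_x(s+\Xa)+\bar K_r\bar r-\Ub]_+. \nonumber
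\end{align}
In \cite{gb}, the positive part is lost when the unsaturated case is merged
into the saturated one. Unused actuator capacity then appears to cancel the
disturbance. We keep the positive part and set
\begin{align}
D(e)=2\|B^TPe\|\,\delta(\|e\|)+2\bar d\,\|Pe\|. \label{D}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:match}--\ref{a:ref} hold, let $e(0)\in\mathcal E$,
and suppose that
\begin{align}
\textbf{F:}\quad
\epsilon\triangleq\min_{z\in\partial\mathcal E}\big(z^TQz-D(z)\big)\geq0.
\label{F}
\end{align}
Then the solution of \eqref{plant}, \eqref{ref}, \eqref{control},
\eqref{laws} exists with $e(t)\in\mathcal E$ for all $t\geq0$, and the
following hold.
\begin{enumerate}
\item[\textbf{P1:}] $\|x(t)\|<\Xb$ for all $t\geq0$.
\item[\textbf{P2:}] $\|u(t)\|\leq\Ub$ for all $t\geq0$.
\item[\textbf{P3:}] $\|e(t)\|<\xi$ for all $t\geq0$, so $e$ is UUB, and
$x,u,v,\hat K_x,\hat K_r$ are bounded.
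\end{enumerate}
If $\epsilon>0$, then $1/h(e)$, $\dot{\hat K}_x$ and $\dot{\hat K}_r$ are
also bounded, and $e$ has a uniform ultimate bound smaller than $\xi$.
\end{theorem}

\begin{proof}
Let $c=\lmax{P^{-1}Q}$, so that $z^TQz\leq c\,z^TPz$ for all $z$. Put
\[
S=\tr(\tilde K_x^T\Gamma_x^{-1}\tilde K_x)
 +\tr(\tilde K_r^T\Gamma_r^{-1}\tilde K_r),
\]
and let $\bar S$ be the maximum of $S$ over $\Omega_1\times\Omega_2$. Write
$\psi=2e^TPB(\tilde K_xx+\tilde K_rr)$. On $[0,T)$, \eqref{lyapeq},
\eqref{edot} and \eqref{du} give the first inequality below, and
\eqref{laws} and \eqref{proj} give the second:
\begin{align}
\dot h\geq e^TQe-\psi-D(e),\qquad h\dot S\leq-\psi. \label{two}
\end{align}

Write $e=\theta z$ with $z\in\partial\mathcal E$ and $0\leq\theta<1$. Then
$h=(1-\theta^2)z^TPz$. Since $\delta$ is nondecreasing,
$D(e)\leq D(z)\leq z^TQz-\epsilon$. Hence \eqref{two} yields
\[
\dot h-h\dot S\geq\epsilon-(1-\theta^2)z^TQz\geq\epsilon-ch.
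\]
Multiply by $\exp(-S)$, and set $W=h\exp(-S)$ and
$w=\epsilon\exp(-\bar S)/c\geq0$. We obtain $\dot W\geq c(w-W)$, and
therefore
\begin{align}
h\geq W\geq W(0)\exp(-ct)+w\big(1-\exp(-ct)\big). \label{key}
\end{align}

Since $W(0)>0$, a finite $T$ would leave $e$ in the compact set
$\{h\geq W(0)\exp(-cT)\}\subset\mathcal E$. So $T=\infty$. Thus
$\|e\|<\xi$ and $\|x\|<\xi+\Xa=\Xb$ at all times, which is P1. Saturation
gives P2. Projection bounds the estimates and hence $v$, which completes
P3.

If $\epsilon>0$, then \eqref{key} gives $h\geq\min\{W(0),w\}>0$, so the
right-hand sides of \eqref{laws} are bounded. For $t\geq(\log2)/c$ it also
gives $h\geq w/2$, and so $\|e\|^2\leq\xi^2-w/(2\lmin{P})$.
\end{proof}

\begin{remark}
If $V$ is the BLF of \cite{gb}, then $W=\lmin{P}\xi^2\exp(-2V)$. The
inequality $\dot V<0$ sought there cannot hold in general, since a
disturbance moves the system away from a state where $V=0$. The proof above
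lets $V$ increase. This is why it needs a hypothesis only on
$\partial\mathcal E$ and no analysis of signs in the interior.
\end{remark}

\section{Feasibility Analysis}
\label{sec:feas}

Condition F involves only known quantities and is independent of the
adaptation gains. To compare it with C1, define
\begin{align*}
\rho&=\xi\sqrt{\lmin{P}/\lmax{P}},\\
b&=\Ub-\bar K_x\Xa-\bar K_r\bar r-\bar d/\|B\|.
\end{align*}

\begin{corollary}\label{cor:scalar}
Suppose that C1 holds, together with
\[
\textbf{C2:}\ \ \bar d<\eta\|B\|\rho,\qquad
\textbf{C3:}\ \ b+(\eta-\bar K_x)\rho>0.
\]
Then $\epsilon>0$. Consequently, under Assumptions
\ref{a:match}--\ref{a:ref} and for $e(0)\in\mathcal E$, all conclusions of
Theorem~\ref{thm:main} hold. Moreover, C1 implies C3 if $\bar K_x\geq\eta$,
if $b\geq0$, or if $P$ is a multiple of $I_n$.
\end{corollary}

\begin{proof}
For $z\in\partial\mathcal E$ we have $s=\|z\|\in[\rho,\xi]$. The bounds
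$z^TQz\geq\lmin{Q}s^2$ and $\|Pz\|\leq\lmax{P}s$ give
\begin{align}
\frac{z^TQz-D(z)}{2\lmax{P}\|B\|s}
&\geq\eta s-\delta(s)-\frac{\bar d}{\|B\|}\nonumber\\
&=\min\{\ell_1(s),\ell_2(s)\}, \label{scalar}
\end{align}
where $\ell_1(s)=\eta s-\bar d/\|B\|$ and $\ell_2(s)=b+(\eta-\bar K_x)s$.
The increasing function $\ell_1$ is positive at $\rho$ by C2. The affine
function $\ell_2$ is positive at $\rho$ by C3, and C1 says exactly that
$\ell_2(\xi)>0$. Both are therefore positive on $[\rho,\xi]$, and
$\epsilon>0$.

If $\bar K_x\geq\eta$ or $\rho=\xi$, then $\ell_2(\rho)\geq\ell_2(\xi)$, so
C1 implies C3. If $\bar K_x<\eta$ and $b\geq0$, then C3 is immediate.
\end{proof}

If $\|K_x\|<\eta$, then $A^TP+PA=-Q-PBK_x-K_x^TB^TP$ is negative definite.
Hence $\bar K_x\geq\eta$ whenever $A$ is not Hurwitz. For such plants it
suffices to add the disturbance bound C2 to C1.

The proof of Theorem~\ref{thm:main} keeps $e$ in $\mathcal E$ on any
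interval $[0,\tau]$ on which $\|x_r\|\leq\Xa$. For this guarantee, F cannot
be weakened.

\begin{proposition}\label{prop:converse}
Fix $A_r$, $B$, $Q$ and all the bounds, and suppose that $\epsilon<0$. Then
there are $A,B_r$ satisfying Assumptions \ref{a:match} and \ref{a:bound},
signals $r,d$ within their bounds, a time $\tau>0$, and initial states with
$e(0)\in\mathcal E$, such that $\|x_r\|\leq\Xa$ on $[0,\tau]$ and $e$
reaches $\partial\mathcal E$ before time $\tau$. This happens for all
adaptation gains and initial estimates. If $A_r+A_r^T$ is negative
semidefinite, the data can be chosen to satisfy Assumption~\ref{a:ref} as
well.
\end{proposition}

\begin{proof}
Let $z$ attain the minimum in \eqref{F}, put $\hat z=z/\|z\|$, and choose a
unit vector $\nu$ with $B^TPz=\|B^TPz\|\nu$. Set
\begin{gather*}
K_x=-\bar K_x\nu\hat z^T,\qquad K_r=-\bar K_rI_m,\\
r\equiv\bar r\nu,\qquad d\equiv\bar d\,Pz/\|Pz\|,
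\end{gather*}
and define $A,B_r$ by Assumption~\ref{a:match}. With
$M(x)=\bar K_x\|x\|+\bar K_r\bar r$, the controller satisfies
$\|u\|\leq\min\{\Ub,M(x)\}$. Hence $\dot h\leq g(e,x_r)$, where $x=e+x_r$
and
\begin{align*}
g(e,x_r)={}&e^TQe+2\|B^TPe\|\min\{\Ub,M(x)\}\\
&+2e^TP(BK_xx+BK_rr-d).
\end{align*}
At the point $p=(z,\Xa\hat z)$ we have $K_xx+K_rr=-M(x)\nu$, so
$g(p)=z^TQz-D(z)=\epsilon$. By continuity, $g\leq\epsilon/2$ on an open
ball $\mathcal N$ centered at $p$. Let $\mathcal N'$ be the concentric open
ball of half the radius. Since $\|u\|\leq\Ub$, the velocity
$(\dot e,\dot x_r)$ is bounded on $\mathcal N$ independently of the
estimates. So there is $\tau>0$ such that no solution starting in
$\mathcal N'$ leaves $\mathcal N$ by time $\tau$.

Choose $x_r(0)$ with $\|x_r(0)\|<\Xa$ and $(z,x_r(0))\in\mathcal N'$.
Decrease $\tau$ until $\|x_r\|\leq\Xa$ on $[0,\tau]$. Then take
$e(0)=\theta z$, with $\theta<1$ so close to $1$ that
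$(e(0),x_r(0))\in\mathcal N'$ and $h(e(0))<|\epsilon|\tau/2$. Because
$\dot h\leq-|\epsilon|/2$, $h$ reaches zero before time $\tau$.

If $A_r+A_r^T$ is negative semidefinite, set $r=0$ after time $\tau$. Then
$\|x_r\|$ is nonincreasing on $[\tau,\infty)$.
\end{proof}

\subsection*{Special Case 1: Only state constraint}

If $\Ub\geq\bar K_x\Xb+\bar K_r\bar r$, then $\delta=0$ on $[0,\xi]$ and
the saturation is inactive. By \eqref{scalar}, F follows from
$\bar d\leq\eta\|B\|\rho$. When $Q$ is a multiple of $I_n$ the two are
equivalent, as is seen by taking $z$ along an eigenvector for $\lmax{P}$.
The condition given in \cite{gb} for unconstrained inputs is
$\bar d<\eta\|B\|\xi$, which coincides with C2 when $P$ is a multiple of
$I_n$.

\subsection*{Special Case 2: No disturbance}

If $\bar d=0$, then C2 holds automatically. If also $\bar K_x\geq\eta$, in
particular if the plant is open-loop unstable, then C1 alone implies F.

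\begin{remark}
Proposition~\ref{prop:converse} is a worst-case statement about the
controller \eqref{control}, \eqref{laws}. When F fails, a particular plant
or a different controller may still meet both constraints.
\end{remark}

\section{Examples}

\emph{The feasible region.}
Take the data of Proposition~\ref{prop:false}, leaving $\Ub$ and $\bar d$
free. Then $\epsilon=2(1-[6-\Ub]_+-\bar d)$, so
\[
\text{C1}\iff\bar d<\Ub-5,\qquad
\text{F}\iff\bar d\leq\min\{1,\Ub-5\}.
\]
The thresholds agree for $\Ub\leq6$. Beyond that value, raising $\Ub$ does
not change the closed loop in the safe set, yet C1 admits ever larger
disturbances.

\emph{Matched disturbances.}
Restricting $d$ to the range of $B$ does not rescue C1. Take
$A=A_r=-1$, $B=B_r=P=1$, $Q=2$, $d\equiv\bar d=7$ and $\Ub=13$, with the
remaining data as in Proposition~\ref{prop:false}. Then C1 reads $13>12$.
The controller satisfies $|u|\leq2|x|$, so $\dot x\geq7-3|x|>1$ while
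$|x|<2$. The state constraint cannot hold on $[0,2]$.

\emph{The initial error.}
The ellipsoid in Theorem~\ref{thm:main} cannot be replaced by the ball
$\|e(0)\|<\xi$ of \cite{gb}. Take
\[
A=A_r=\begin{bmatrix}-1&12&0\\0&-1&0\\0&0&-1\end{bmatrix},\quad
B=B_r=\begin{bmatrix}0\\0\\1\end{bmatrix},
\]
with $\Xb=2$, $\Xa=1$, and $r,d,x_r$ identically zero. Both C1 and F hold
for large $\Ub$ and small $\bar d$. The initial state $x(0)=[0,1/2,0]^T$
has $\|e(0)\|<\xi=1$, but $x_1(1)=6\exp(-1)>2$ for every input.

\emph{The simulation data of \cite{gb}.}
Those data satisfy C1 with $\xi=0.1$ and $\bar d\geq1$, and the first error
equation is $\dot e_1=e_2+d_1$. For $d\equiv[1,0,0,0]^T$, we have
$\dot e_1>0.9$ while $\|e\|<\xi$. So no input maintains the error bound
$\|e\|<\xi$ for longer than $2/9$ seconds. This does not contradict the
reported plots, which concern one particular disturbance.

\section{Conclusion}

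Condition C1 of \cite{gb} does not guarantee the state constraint. With F
in its place, a reference within its bound, and an initial error inside the
barrier ellipsoid, the same controller satisfies both constraints and keeps
the closed loop bounded. The proof reduces to the inequality
$\dot W\geq c(w-W)$ for $W=h\exp(-S)$. Condition F is sharp in the sense of
Proposition~\ref{prop:converse}, and it follows from C1 and at most two
further scalar inequalities.

\begin{thebibliography}{99}

\bibitem{tee}
K.~P. Tee, S.~S. Ge, and E.~H. Tay, ``Barrier Lyapunov functions for the
control of output-constrained nonlinear systems,'' \emph{Automatica},
vol.~45, no.~4, pp.~918--927, 2009.

\bibitem{lafflitto}
A.~L'Afflitto, ``Barrier Lyapunov functions and constrained model reference
adaptive control,'' \emph{IEEE Control Systems Letters}, vol.~2, no.~3,
pp.~441--446, 2018.

\bibitem{arabi1}
E.~Arabi, B.~C. Gruenwald, T.~Yucelen, and N.~T. Nguyen, ``A set-theoretic
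model reference adaptive control architecture for disturbance rejection and
uncertainty suppression with strict performance guarantees,''
\emph{International Journal of Control}, vol.~91, no.~5, pp.~1195--1208,
2018.

\bibitem{arabi2}
E.~Arabi, K.~Garg, and D.~Panagou, ``Safety-critical adaptive control with
nonlinear reference model systems,'' arXiv:1909.07916, 2019.

\bibitem{karason}
S.~P. K\'arason and A.~M. Annaswamy, ``Adaptive control in the presence of
input constraints,'' \emph{IEEE Transactions on Automatic Control},
vol.~39, no.~11, pp.~2325--2330, 1994.

\bibitem{gb22}
P.~Ghosh and S.~Bhasin, ``State and input constrained model reference
adaptive control,'' arXiv:2206.13084, 2022.

\bibitem{csn}
S.~Chattopadhyay, S.~Sukumar, and V.~Natarajan, ``Model reference adaptive
control for state and input constrained linear systems,''
arXiv:2308.12170, 2023.

\bibitem{gb}
P.~Ghosh and S.~Bhasin, ``State and input constrained model reference
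adaptive control with robustness and feasibility analysis,''
arXiv:2508.21584, 2025.

\bibitem{rayabagi}
S.~T. Rayabagi, S.~R. Kumar, D.~Pal, and D.~Mukherjee, ``On unified
asymmetric barrier Lyapunov functions,'' arXiv:2609.19886, 2026.

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier
function based quadratic programs for safety critical systems,''
\emph{IEEE Transactions on Automatic Control}, vol.~62, no.~8,
pp.~3861--3876, 2017.

\bibitem{blanchini}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35,
no.~11, pp.~1747--1767, 1999.

\bibitem{lw}
E.~Lavretsky and K.~A. Wise, \emph{Robust and Adaptive Control with
Aerospace Applications}. Springer, 2013.

\bibitem{brezis}
H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de
contractions dans les espaces de Hilbert}. North-Holland, 1973.

\end{thebibliography}

\end{document}
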